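# HiLasso and C-HiLasso: Sharp Coherence Conditions for Hierarchical Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical sparse models describe a signal by $k$ groups of atoms, with $s$ atoms used in each. The Hierarchical Lasso (HiLasso) recovers such codes by minimizing a mixture of the $\ell_1$ and group norms. The recovery theorem of Sprechmann, Ramírez, Sapiro and Eldar is a sufficient condition, and it assumes that all atoms of the active groups are linearly independent. In this work we remove that assumption and give a necessary and sufficient condition. We then determine the coherence threshold of HiLasso for every mixing weight, exactly in most of the parameter range and to within one group in the rest. For orthonormal groups with sparse block coherence $\theta$, the threshold at weight $1-1/\sqrt s$ is $((3-1/\sqrt s)k-1)\theta<1$. An explicit norm lowers the constant $3-1/\sqrt s$ to $1+\sqrt{2-1/s}$, and no convex penalty chosen independently of the dictionary lowers it further. Finally, for signals with random signs and comparable energies, the collaborative HiLasso (C-HiLasso) attains the constant $2+o(1)$ as $k$ grows, which is the limit set by uniqueness. Its failure probability is exponentially small in the number of signals.

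## I. Introduction and Motivation

A sparse model explains a signal by a few atoms of a dictionary. When the atoms come in groups, one for each possible source, one expects that few groups are active and that each uses few of its atoms. Sprechmann, Ramírez, Sapiro and Eldar [1] proposed two convex programs for this model: HiLasso for one signal, and C-HiLasso for many signals with the same active groups.

Their main recovery theorem [1, Thm. 1] requires all atoms of the active groups to be linearly independent, including those that the signal does not use. This excludes mixtures of groups that are bases or overcomplete dictionaries. As we show below, its hypotheses also imply that the Group Lasso alone succeeds. For C-HiLasso, [1] conjectures that accuracy improves with the number of signals and exceeds that of the collaborative Group Lasso.

In this work we first replace [1, Thm. 1] by an exact condition. Our main result, Theorem 2, turns it into a sharp signal-independent condition on two of the coherence measures of [1]. This condition depends on neither the size nor the number of the groups.

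Next, we ask how much can be gained by changing the penalty or by coding signals jointly. For orthonormal groups, every answer has the form $(Ck-1)\theta<1$:

| Method | Constant $C$ | Result |
|---|---|---|
| Lasso | $1+\sqrt s$ | Theorem 2 |
| HiLasso, best weight | $3-1/\sqrt s$ | Theorem 2 |
| Best convex penalty | $1+\sqrt{2-1/s}$ | Theorem 3 |
| C-HiLasso, random signs, $k\to\infty$ | $2+o(1)$ | Theorem 4 |

None of these constants can be lowered.

Section II defines the programs and reviews related work. Section III states and proves the guarantees. Section IV compares them with earlier ones through examples, and Section V lists what remains open.

## II. Hierarchical Sparse Coding

### A. Background: HiLasso and C-HiLasso

Let $D\in\mathbb R^{m\times p}$ have unit-norm columns, partitioned into groups $G_1,\dots,G_q$ of size $g$, and let $M=D^TD$. For $h\in\mathbb R^p$, we write $h_i$ for its block on $G_i$, $h_E$ for its restriction to an index set $E$, and $h(j)$ for a single entry. Likewise, $M_{ij}$ is a block of $M$ and $M(j,j')$ is an entry. The indicator vector of $E$ is $\mathbf 1_E$ and its complement is $\bar E$.

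Fix $k\le q$ and $s\le g$. A vector is *$(k,s)$-sparse* if it has at most $k$ nonzero blocks, each with at most $s$ nonzero entries. A penalty $F$ *recovers* $a$ if $F(a+h)>F(a)$ for all nonzero $h\in\ker D$. The HiLasso penalty is
$$N(a)=\lambda\psi(a)+(1-\lambda)\|a\|_1,\qquad \psi(a)=\sum_i\|a_i\|_2 .$$
It gives the Lasso at $\lambda=0$ and the Group Lasso at $\lambda=1$. We use the abbreviations
$$b=(1-\lambda)\sqrt s,\qquad w=\lambda+b,\qquad \lambda_s=1-1/\sqrt s .$$
At $\lambda=\lambda_s$ we have $b=1$ and $w=2-1/\sqrt s$.

For $n$ signals with code matrix $A\in\mathbb R^{p\times n}$, let $A_i$ denote the rows in $G_i$. C-HiLasso minimizes, over all matrices that produce the data $DA$, the penalty
$$P(A)=\frac{\|A\|_1}{\sqrt s}+t\sqrt n\sum_i\|A_i\|_F ,$$
where $\|A\|_1$ is the entrywise norm and $t>0$.

### B. A Second Hierarchical Penalty

We also study the norm
$$N_\star(a)=\sum_i f(a_i),\qquad f(z)=\max_{E\subseteq\{1,\dots,g\}}\Big\{\|z_E\|_2+\frac{\|z_{\bar E}\|_1}{\sqrt s}\Big\}.$$
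Equivalently, $f(z)=\max_{\|v\|_2\le1}\sum_j|z(j)|\max\{|v(j)|,1/\sqrt s\}$. By rearrangement, an optimal $E$ consists of largest entries of $z$, so one sort evaluates $f$.

### C. Relationship to Recent Literature

HiLasso coincides with the sparse group lasso of [2]. The closest earlier results are [1, Thms. 1 and 2], which build on the pseudo-inverse conditions of [3], [4]. For $r$-sparse vectors and coherence $\mu$, the classical condition is $(2r-1)\mu<1$ [5], [6], and it is sharp [7]. Our Lemma 1 adapts the null space argument of [5], [6]. Our Theorem 1 is a null space condition of the familiar kind; the role of equality cases for group norms is studied in [8].

Later analyses of the sparse group lasso use restricted isometries [9], random designs [10], or restricted eigenvalues [11]. The weight ratio $\lambda/(1-\lambda)\asymp\sqrt s$ appears in [10], [11], and [10] splits dual vectors by soft thresholding, as we do. For random dictionaries, these works allow more active groups than coherence bounds do. A condition $s\nu+k\theta<c_0$ with a small constant $c_0$ is also within reach of their methods. They do not determine exact thresholds or treat C-HiLasso.

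Among nonconvex methods, hierarchical hard thresholding pursuit (HiHTP) succeeds under a hierarchical restricted isometry condition [12], which gives a coherence guarantee [13]. Section IV shows that our condition is weaker than that guarantee. The coherence conditions of [14] concern a greedy method and also involve power ratios between the blocks of the signal.

Optimal convex penalties are studied in [15], [16], and [15] names hierarchical sparsity as a case for future work. Theorem 3 treats this case with coherence as the criterion. The dependence on $k$ in Proposition 3 parallels the dependence on the number of levels found for $\ell_1$ minimization in [17].

Exponential decay in the number of signals was proved in [18], [19] for collaborative programs without the $\ell_1$ term. We follow those works in placing the randomness on the coefficients.

## III. Theoretical Guarantees

### A. Block-Sparse Coherence Measures

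Let $\mathcal D(\nu,\theta)$ be the class of dictionaries, of any size, such that:

- $|M(j,j')|\le\nu$ for distinct atoms of the same group;
- $D_E^TD_F$ has spectral norm at most $\theta$ whenever $E$ and $F$ are sets of $s$ atoms taken from two different groups.

Thus $\nu$ bounds the sub-coherence, and $\theta$ bounds the quantity $g\mu_B^{ss}$ of [1]. Put
$$\alpha=s\nu+(k-1)\theta,\qquad \beta=k\theta,\qquad \gamma=\max\{\alpha,\beta\},$$
$$\Delta=1+\nu-\alpha=1-(s-1)\nu-(k-1)\theta .$$

For $z\in\mathbb R^g$, let $\|z\|_{(s)}$ be the $\ell_2$ norm of its $s$ entries of largest modulus. Let $\sigma(z)$ be the $\ell_1$ norm of the other entries divided by $\sqrt s$. The dual norm
$$\|z\|_*=\max\{\langle v,z\rangle:\|v\|_{(s)}\le1\}$$
is the $s$-support norm of [20].

**Proposition 1.** *Let $z,v\in\mathbb R^g$ with $\|v\|_{(s)}\le1$.*

*(i) $\|z\|_2\le\|z\|_{(s)}+\sigma(z)/2$ and $\|z\|_2\le\|z\|_*\le\|z\|_{(s)}+\sigma(z)$.*

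*(ii) $\|z\|_*\le f(z)$ and $\min\{b,1\}\|z\|_*\le\lambda\|z\|_2+(1-\lambda)\|z\|_1$.*

*(iii) If $|E|\le s$, then $v=v'+v''$ with $\|v'\|_2\le1$, $v''_E=0$ and $\|v''\|_\infty\le1/\sqrt s$.*

**Proof.** Every entry of $v$ outside its $s$ largest has modulus at most $1/\sqrt s$. We use this throughout.

(i) The same observation for $z$ gives $\|z\|_2^2\le\|z\|_{(s)}^2+\|z\|_{(s)}\sigma(z)$, hence the first inequality. The second follows from $\|\cdot\|_{(s)}\le\|\cdot\|_2$. For the third, rearrangement lets us assume that the $s$ largest entries of $v$ and $z$ occupy the same positions. These positions contribute at most $\|z\|_{(s)}$ to $\langle v,z\rangle$, and the others at most $\sigma(z)$.

(ii) Taking $E$ to be the $s$ largest entries of $v$ gives $\langle v,z\rangle\le f(z)$. Next, $|v(j)|\le1$ implies $(|v(j)|-1/\sqrt s)_+\le\lambda_s|v(j)|$, and the left side vanishes outside $E$. Therefore
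$$\|z\|_*\le\lambda_s\|z\|_2+\|z\|_1/\sqrt s. \tag{1}$$
If $b\le1$, multiply (1) by $b$ and use $b\lambda_s=b-1+\lambda\le\lambda$. If $b\ge1$, then $\lambda\le\lambda_s$, and the claim follows from (1) and $\|z\|_2\le\|z\|_1$.

(iii) Let $v''$ be $v_{\bar E}$ clipped to $[-1/\sqrt s,1/\sqrt s]$, and let $F=\{j\notin E:|v(j)|>1/\sqrt s\}$. Since $|E\cup F|\le s+|F|$, we have $\|v_{E\cup F}\|_2^2\le1+|F|/s$. On $F$, $(|v(j)|-1/\sqrt s)^2\le v(j)^2-1/s$. Hence $\|v-v''\|_2^2\le1$. ∎

For a set $K$ of $k$ groups and $h\in\mathbb R^p$, define
$$X=\sum_{i\in K}\|h_i\|_{(s)},\qquad Y=\sum_{i\in K}\sigma(h_i),\qquad Z=\sum_{j\notin K}\|h_j\|_* .$$

**Lemma 1.** *If $D\in\mathcal D(\nu,\theta)$ and $\Delta>0$, then*
$$\Delta X\le\alpha Y+\beta Z+\sqrt{2k}\,\|Dh\|_2 .$$
*In particular, $Y+Z>0$ for every nonzero $h\in\ker D$.*

**Proof.** For $i\in K$, choose an $s$-sparse unit vector $u_i$ with $\langle u_i,h_i\rangle=\|h_i\|_{(s)}$. Let $u$ have these blocks and vanish elsewhere, and let $R=(1+\nu)I-M$.

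All entries of $R_{ii}$ have modulus at most $\nu$, so $\|R_{ii}u_i\|_{(s)}\le s\nu$. For $j\ne i$ we have $\|R_{ji}u_i\|_{(s)}\le\theta$. Thus $\|(Ru)_j\|_{(s)}$ is at most $\alpha$ for $j\in K$ and at most $\beta$ for $j\notin K$. By Proposition 1(i),
$$(1+\nu)X=\langle Ru,h\rangle+\langle Du,Dh\rangle\le\alpha(X+Y)+\beta Z+\|Du\|_2\|Dh\|_2 .$$
Finally, $\|Du\|_2^2\le k(1+(s-1)\nu+(k-1)\theta)\le2k$. ∎

### B. Recovery Proof

Fix $K$ and sets $S_i\subseteq G_i$ of size $s$ for $i\in K$. Write $T_i=G_i\setminus S_i$, $S=\bigcup S_i$, $T=\bigcup T_i$ and $U=\bigcup_{j\notin K}G_j$. We begin with the condition that depends on the active set.

**Theorem 1.** *Let $D$ be any dictionary and $0\le\lambda\le1$. HiLasso recovers every vector supported in $S$ if and only if every nonzero $h\in\ker D$ satisfies*
$$N(h_S)\le(1-\lambda)\|h_T\|_1+N(h_U), \tag{2}$$
*with strict inequality whenever $\lambda h_T=0$.*

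This contains [1, Thm. 1]. There, $D_{S\cup T}$ has independent columns, and a matrix $Q$ satisfies $QD_S=I$ and $QD_T=0$. The hypotheses are
$$\max_{j\notin K}\sum_{i\in K}\|(QD_{G_j})_{S_i}\|_{2\to2}<\alpha_0\le1,\qquad
\|D_S^\dagger D_U\|_{1\to1}<\gamma_0\le1+\frac{\lambda(1-\alpha_0)}{\sqrt g(1-\lambda)},\qquad
\|D_S^\dagger D_T\|_{1\to1}<1. \tag{3}$$
A nonzero null vector then has $h_U\ne0$ and $h_S=-QD_Uh_U=-D_S^\dagger(D_Th_T+D_Uh_U)$. Hence
$$\psi(h_S)<\alpha_0\psi(h_U),\qquad \|h_S\|_1<\|h_T\|_1+\gamma_0\|h_U\|_1 .$$
Together with $\|h_U\|_1\le\sqrt g\,\psi(h_U)$, these give (2) strictly. The first inequality alone gives (2) for $\lambda=1$, so (3) only certifies vectors that the Group Lasso recovers.

**Proof of Theorem 1.** For $a$ supported in $S$ and any $h$,
$$N(a+h)=N(a+h_S)+(1-\lambda)\|h_T\|_1+N(h_U)+\lambda e, \tag{4}$$
where
$$e=\sum_{i\in K}\Big(\sqrt{\|(a+h)_{S_i}\|_2^2+\|h_{T_i}\|_2^2}-\|(a+h)_{S_i}\|_2\Big).$$
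Here $e\ge0$, with equality exactly when $h_T=0$. Sufficiency follows from $N(a+h_S)\ge N(a)-N(h_S)$.

For necessity, let $L\ge1$. Set $a_{S_i}=-Lh_{S_i}$ if $h_{S_i}\ne0$, and $a_{S_i}=L\mathbf 1_{S_i}$ otherwise. Then $N(a+h_S)=N(a)-N(h_S)$, so recovery of $a$ gives
$$N(h_S)<(1-\lambda)\|h_T\|_1+N(h_U)+\lambda e .$$
The last term vanishes if $\lambda h_T=0$, and it always tends to zero as $L\to\infty$. ∎

We now state the main result, which depends only on the dictionary.

**Theorem 2.** *Let $0\le\lambda<1$.*

*(a) HiLasso recovers every $(k,s)$-sparse vector for every $D\in\mathcal D(\nu,\theta)$ if*
$$w\max\{\alpha/b,\ \beta/b,\ \beta\}<\Delta. \tag{5}$$

*(b) If $k,s\ge2$ and*
$$w\max\{\alpha/b,\ \beta\}>\Delta, \tag{6}$$
*then HiLasso fails to recover $\mathbf 1_S$ for some $D\in\mathcal D(\nu,\theta)$.*

The left sides of (5) and (6) agree whenever $s\nu\ge\theta$ or $\lambda\le\lambda_s$, so the threshold is then exact. In the remaining case, if (5) fails for $k$, then (6) holds for $k+1$.

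For $s\nu\ge\theta>0$, the best weight is given by $b=\min\{\alpha/\beta,\sqrt s\}$, because $w/b$ increases with $\lambda$ while $w$ decreases. The condition becomes
$$(2s-1)\nu+2(k-1)\theta+(\beta-\alpha/\sqrt s)_+<1 .$$
For $\nu=0$, condition (5) is weakest at $\lambda_s$, where it reads $((3-1/\sqrt s)k-1)\theta<1$. At $\lambda=0$ it reads $((1+\sqrt s)k-1)\theta<1$. For all $\nu$, a simple sufficient condition at $\lambda_s$ is
$$s\nu+k\theta\le1/3. \tag{7}$$

**Proof.** (a) We have $\|h_{S_i}\|_2\le\|h_i\|_{(s)}$ and $\|h_{T_i}\|_1\ge\sqrt s\,\sigma(h_i)$. With Proposition 1(ii), this gives
$$N(h_S)\le wX,\qquad (1-\lambda)\|h_T\|_1+N(h_U)\ge bY+\min\{b,1\}Z. \tag{8}$$
For nonzero $h\in\ker D$, Lemma 1 and (5) give
$$wX\le\frac w\Delta(\alpha Y+\beta Z)<bY+\min\{b,1\}Z .$$
Theorem 1 now applies.

(b) We construct Gram matrices with the following standard fact.

**Lemma 2.** *Let $M$ be symmetric with unit diagonal, and let $h\ge0$ satisfy $Mh=0$. Suppose the off-diagonal entries of $M$ are nonpositive and vanish unless both indices lie in $\operatorname{supp}h$. Then $M=D^TD$ for a dictionary with $Dh=0$.*

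Indeed, expanding the squares and using $Mh=0$ gives
$$z^TMz=\sum_{\substack{j<j'\\ j,j'\in\operatorname{supp}h}}|M(j,j')|\,h(j)h(j')\Big(\frac{z(j)}{h(j)}-\frac{z(j')}{h(j')}\Big)^2+\sum_{j\notin\operatorname{supp}h}z(j)^2\ge0 .$$

In all constructions, $g$ and $q$ are large enough to hold the atoms used, and unspecified off-diagonal entries are zero. For distinct atoms, let $\omega(j,j')$ equal $\nu$ within a group and $\theta/s$ across groups.

*Case 1: $w\alpha/b>\Delta$.* If $\alpha>\Delta$, shrink $\nu$ and $\theta$ by a common factor until $\alpha=\Delta$. We may therefore assume that $0<\alpha\le\Delta$ and $w\alpha\ge b\Delta$, the latter strictly if $\lambda>0$.

From $2\alpha\le1+\nu\le1+\alpha/s$ we get $1/\alpha\ge2-1/s$. The interval $[s\Delta/\alpha,\ s\Delta/\alpha^2]$ thus has length at least $s-1\ge1$, and it contains an integer $r$. For this $r$,
$$0\le1-\frac{r\alpha^2}{s\Delta}\le1-\alpha=\Delta-\nu\le\frac{r\alpha}s-\nu .$$
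Choose $\varepsilon\in[0,1]$ with $\varepsilon(r\alpha/s-\nu)=1-r\alpha^2/(s\Delta)$.

Let $T'$ contain $r$ atoms from each $T_i$. For distinct $j,j'\in S\cup T'$, set $M(j,j')=-\varepsilon\omega(j,j')$ if both lie in $T'$, and $M(j,j')=-\omega(j,j')$ otherwise. Let $h=\mathbf 1_S+\xi\mathbf 1_{T'}$ with $\xi=s\Delta/(r\alpha)$. The entries of $Mh$ on $S$ and on $T'$ are, respectively,
$$\Delta-\xi r\alpha/s=0,\qquad -\alpha+\xi\big(1-\varepsilon(r\alpha/s-\nu)\big)=0 .$$
Lemma 2 gives a dictionary. It lies in $\mathcal D(\nu,\theta)$ because $|M(j,j')|\le\omega(j,j')$. Moreover,
$$N(h_S)=k\sqrt s\,w,\qquad (1-\lambda)\|h_T\|_1=k\sqrt s\,b\Delta/\alpha,\qquad h_U=0 .$$
So the condition of Theorem 1 fails.

*Case 2: Case 1 does not hold and $w\beta>\Delta$.* Then $\theta>0$. After shrinking the parameters if necessary, $\beta\le\Delta\le w\beta$. Put $J_0=\Delta/(\theta\beta)\ge1/\theta\ge k$ and $J=\lfloor J_0\rfloor\ge2$. Let
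$$\varepsilon=\frac{1-J/J_0}{J-1}\in[0,1/J_0]\subseteq[0,\theta].$$

Let $U'$ contain one atom from each of $J$ inactive groups. Set the off-diagonal entries of $M$ to $-\omega(j,j')$ within $S$, to $-\theta/\sqrt s$ between $S$ and $U'$, and to $-\varepsilon$ within $U'$. Let $h=\mathbf 1_S+\xi\mathbf 1_{U'}$ with $\xi=\sqrt s\Delta/(J\theta)$. The entries of $Mh$ on $S$ and on $U'$ are
$$\Delta-J\xi\theta/\sqrt s=0,\qquad -\sqrt s\,\beta+\xi J/J_0=0 .$$
Every off-diagonal block of $M$ has spectral norm at most $\theta$, so Lemma 2 gives $D\in\mathcal D(\nu,\theta)$. Now $h_T=0$ and $N(h_U)=k\sqrt s\,\Delta/\beta\le N(h_S)$, so the condition of Theorem 1 fails again.

In both cases, the proof of Theorem 1 exhibits a nonzero multiple of $\mathbf 1_S$ that is not recovered. By homogeneity, $\mathbf 1_S$ is not recovered. ∎

The guarantee tolerates noise and model error under the same condition.

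**Proposition 2.** *Let $\lambda=\lambda_s$, let $D\in\mathcal D(\nu,\theta)$, and assume (5). Let $a\in\mathbb R^p$ and $\|x-Da\|_2\le\varepsilon$, and let $\hat a$ minimize $N$ subject to $\|x-D\hat a\|_2\le\varepsilon$. Then, for every $S$ as above,*
$$\psi(\hat a-a)\le\frac{8N(a_{\bar S})+9\sqrt k\,\varepsilon}{\Delta-w\gamma}.$$

**Proof.** Let $h=\hat a-a$ and $e_0=N(a_{\bar S})$. Then $\|Dh\|_2\le2\varepsilon$ and $N(a_S+h)\le N(a_S)+2e_0$. By (4) and (8), $Y+Z\le wX+2e_0$. Lemma 1 gives $(\Delta-w\gamma)X\le2e_0+3\sqrt k\,\varepsilon$. Finally, $\psi(h)\le X+Y+Z\le3X+2e_0$ and $\Delta-w\gamma\le1$. ∎

### C. The Best Convex Penalty

Put $c=\sqrt{2-1/s}$. For $s\ge2$ this is smaller than the factor $2-1/\sqrt s$ of HiLasso at $\lambda_s$.

**Theorem 3.** *(a) If $c\gamma<\Delta$, then $N_\star$ recovers every $(k,s)$-sparse vector for every $D\in\mathcal D(\nu,\theta)$. For $\nu=0$, the condition is $((1+c)k-1)\theta<1$.*

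*(b) Let $k\ge4$, $s\ge2$ and $((1+c)(k-1)-1)\theta>1$. For all large enough $g$ and $q$, every convex $F:\mathbb R^{qg}\to\mathbb R$ fails to recover some $(k,s)$-sparse vector for some $D\in\mathcal D(0,\theta)$.*

For orthonormal groups, the two thresholds differ by one group. The penalty $F$ may depend on $k,s,g,q$ and $\theta$, and it need not be symmetric or separable.

**Proof.** (a) Let $a$ be supported in $S$ and let $i\in K$. Zero entries contribute nothing, so $f(a_i)$ is attained at some $E\subseteq S_i$. Using the same $E$ for $a_i+h_i$,
$$f(a_i+h_i)\ge f(a_i)-\|h_E\|_2-\frac{\|h_{S_i\setminus E}\|_1}{\sqrt s}+\frac{\|h_{T_i}\|_1}{\sqrt s}.$$
If $E$ is empty, the two subtracted terms total at most $\|h_{S_i}\|_2$. Otherwise $|S_i\setminus E|\le s-1$, and Cauchy–Schwarz bounds them by $c\|h_{S_i}\|_2$. Proposition 1(ii) then gives
$$N_\star(a+h)-N_\star(a)\ge-cX+Y+Z .$$
By Lemma 1, this is positive for nonzero $h\in\ker D$.

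(b) Let $\Pi$ be the group of signed permutation matrices that map groups onto groups. Replacing $D$ by $D\pi^{-1}$ preserves its coherences. We use a standard averaging argument.

**Lemma 3.** *Suppose a nonzero $h\in\ker D$ is a nonnegative combination of the vectors $\pi a-a$, $\pi\in\Pi$. Then every convex $F$ fails, for some $\pi\in\Pi$, to recover $\pi a$ with the dictionary $D\pi^{-1}$.*

To see this, rescale $h$ so that $a+h$ lies in the convex hull of $\Pi a$. The function $\sum_\pi F\circ\pi$ is convex and $\Pi$-invariant, so it is no larger at $a+h$ than at $a$. Hence $F(\pi a+\pi h)\le F(\pi a)$ for some $\pi$.

It remains to construct $D$, $h$ and $a$. Let $k'=k-1\ge3$. For $L>\sqrt s$, put
$$y_2=\frac{k'}c,\qquad y_1=y_2\,\frac{s-1}s\Big(1-\frac{\sqrt s}L\Big),\qquad \vartheta=\frac1{k'-1+y_1+y_2}.$$
As $L\to\infty$, $1/\vartheta$ tends to $(1+c)k'-1$, which exceeds both $1/\theta$ and $4c$. Fix $L\ge4\sqrt s$ with $\vartheta\le\theta$ and $c\vartheta\le1/4$. Define, in this order,
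$$r=\Big\lfloor\frac{sy_1}{k'\vartheta}\Big\rfloor,\quad
\vartheta_1=\frac{sy_1/r-k'\vartheta}{y_2},\quad
\rho=\frac{k'\vartheta+\vartheta_1y_1}{y_2},\quad
J=\Big\lfloor\frac1\rho\Big\rfloor,\quad
\vartheta_2=\frac{1-\rho J}{J-1}.$$
These satisfy, in the same order,
$$r\ge3(s-1),\qquad 0\le\vartheta_1\le\frac{c\vartheta}3,\qquad \rho\le\frac{4c\vartheta}3\le\frac13,\qquad J\ge3,\qquad 0\le\vartheta_2\le\frac\rho2 .$$
Since $c<3/2$, both $\vartheta_1$ and $\vartheta_2$ are at most $\theta$.

Consider the following vectors of $\mathbb R^p$. They lie in distinct groups, and each has $\|\cdot\|_{(s)}\le1$ in its group.

- For $i\le k'$, $u_i$ equals $c^{-1}(1,s^{-1/2},\dots,s^{-1/2})$ on the first $s$ atoms of $G_i$.
- $\tau=\mathbf 1_{T'}/\sqrt s$, where $T'$ consists of $r$ atoms of $G_k$ other than the first.
- For $j\le J$, $e_j$ is the indicator of the first atom of $G_{k+j}$.

Let $M=I-\sum\vartheta(v,v')\,v(v')^T$, where the sum runs over ordered pairs of distinct vectors from this list. The coefficient $\vartheta(v,v')$ is $\vartheta$ if the pair contains some $u_i$, $\vartheta_1$ for $\tau$ with some $e_j$, and $\vartheta_2$ for two of the $e_j$. Put
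$$h=\sum_iu_i+\frac{sy_1}r\,\tau+\frac{y_2}J\sum_je_j .$$
Since $\langle u_i,h\rangle=1$ and $\langle\tau,h\rangle=y_1$, the coefficients of $u_i$, $\tau$ and $e_j$ in $Mh$ are
$$1-\vartheta(k'-1+y_1+y_2),\qquad \frac{sy_1}r-k'\vartheta-\vartheta_1y_2,\qquad \frac{y_2}J\big(1-(J-1)\vartheta_2\big)-\rho y_2 .$$
All three vanish. Lemma 2 gives $D\in\mathcal D(0,\theta)$ with $Dh=0$.

Let $E_1$ collect the first atoms of $G_1,\dots,G_{k'}$, and let $E_2$ collect their atoms $2,\dots,s$. Let $a$ equal $-L$ on $E_1$ and on the first atom of $G_k$, equal $-1$ on $E_2$, and vanish elsewhere. It is $(k,s)$-sparse. We use two kinds of elements of $\Pi$.

First, exchange $G_i$ with $G_k$, and then turn the $s-1$ small entries into $+1$ on a uniformly random subset of $T'$. Averaging $\pi a-a$ and summing over $i\le k'$ gives
$$h'=\mathbf 1_{E_2}+\frac{k'(s-1)}r\mathbf 1_{T'} .$$
Second, exchange $G_i$ with a uniformly random $G_{k+j}$, make the moved large entry $+L$, and give the moved small entries random signs. Averaging and summing gives
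$$h''=L\mathbf 1_{E_1}+\mathbf 1_{E_2}+\frac{k'L}J\sum_je_j .$$
Comparing entries shows that
$$h=\frac1c\Big(\frac1{\sqrt s}-\frac1L\Big)h'+\frac1{cL}h'' .$$
Lemma 3 completes the proof. ∎

The same tools give the order of the best restricted isometry condition. As in [12], let $\delta_{k,s}$ be the least $\delta$ such that $|z^T(M-I)z|\le\delta\|z\|_2^2$ for all $(k,s)$-sparse $z$.

**Proposition 3.** *HiLasso with $\lambda=\lambda_s$ recovers all $(k,s)$-sparse vectors if $(3-1/\sqrt s)\sqrt k\,\delta_{k+1,2s}<1$. Conversely, if $q>k$ and $g\ge ks$, every convex penalty fails on some $(k,s)$-sparse vector for some dictionary with $\delta_{q,2s}\le\sqrt{2/k}$.*

**Proof.** Take $u$ as in Lemma 1, and write $\delta=\delta_{k+1,2s}$. Adding $s$ atoms of one group to the support of $u$ gives a $(k+1,2s)$-sparse support. Hence $\|((I-M)u)_j\|_{(s)}\le\sqrt k\,\delta$ for every $j$. For nonzero $h\in\ker D$,
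$$X=\langle(I-M)u,h\rangle\le\sqrt k\,\delta\,(X+Y+Z).$$
So $wX<Y+Z$, and (8) and Theorem 1 apply.

For the converse, let $F$ consist of $ks$ atoms of one inactive group. Put
$$M=I-\frac{\mathbf 1_S\mathbf 1_F^T+\mathbf 1_F\mathbf 1_S^T}{ks},\qquad h=\mathbf 1_S+\mathbf 1_F .$$
Lemma 2 applies. For $(q,2s)$-sparse $z$,
$$|z^T(M-I)z|\le2\sqrt{2/k}\,\|z_S\|_2\|z_F\|_2\le\sqrt{2/k}\,\|z\|_2^2 .$$
Split $F$ into sets $F_i$, $i\in K$, of size $s$. With $a=-\mathbf 1_S$, each $\mathbf 1_{S_i}+\mathbf 1_{F_i}$ has the form $\pi a-a$, and these vectors sum to $h$. Apply Lemma 3, noting that $\Pi$ preserves $\delta_{q,2s}$. ∎

Thus the guarantee $\delta_{3k,2s}<1/\sqrt3$ of HiHTP [12] has no counterpart, with a constant independent of $k$, for any convex penalty fixed in advance.

### D. The Collaborative Case

Fix a set $K$ of $k\ge3$ groups and $s$-sparse vectors $z_{il}\in\mathbb R^g$ for $i\in K$ and $l\le n$. Their supports may vary with $l$. Column $l$ of $A$ has blocks $\epsilon_{il}z_{il}$ for $i\in K$ and vanishes elsewhere, where the $\epsilon_{il}$ are independent uniform signs. Assume $A_i\ne0$ for $i\in K$, and put
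$$\kappa=\max_{i,l}\frac{\sqrt n\,\|z_{il}\|_2}{\|A_i\|_F}.$$
This number does not depend on the signs. It equals $1$ when each source has the same energy in all signals.

**Theorem 4.** *Let $D\in\mathcal D(\nu,\theta)$ with $\theta>0$. Let $0<t\le1/\kappa$, and suppose $(1+\kappa t)\gamma<\Delta$. Then $A$ is the unique solution of C-HiLasso except with probability at most*
$$q\Big[\sqrt2\,(k+1)\,e^{-(k-2)t^2/16}\Big]^n .$$

For bounded $\kappa$ and large $k$, take $t^2=32\log(k+1)/(k-2)$. The failure probability is then at most $q(\sqrt2/(k+1))^n$. For $\nu=0$ the condition is $((2+\kappa t)k-1)\theta<1$, and $\kappa t\to0$.

The constant $2$ is optimal for $s\ge2$. Suppose $\alpha=\Delta$, which for $\nu=0$ means $2(k-1)\theta=1$. Case 1 of Theorem 2 with $r=s$ gives $D\mathbf 1_S=-D\mathbf 1_{T'}$. Take all $z_{il}=\mathbf 1_{S_i}$. With probability $1-(1-2^{-k})^n$, some column equals $\mathbf 1_S$. Replacing it by $-\mathbf 1_{T'}$ changes neither the data nor the penalty.

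**Proof.** We bound each column in two ways, one valid for all signs and one that is stronger for typical signs. Put
$$W=1+\kappa t\le2,\qquad d=1-(s-1)\nu=\Delta+(k-1)\theta,\qquad \eta=\frac{W\gamma+(k-1)\theta}d .$$
Then $W\gamma/\Delta\le\eta<1$.

Fix a column and drop the index $l$. In this proof $S_i=\operatorname{supp}z_i$, which may have fewer than $s$ elements, and $S$, $T_i$ are defined from it as before. The vector
$$\phi_i=\frac{\operatorname{sgn}(z_i)}{\sqrt s}+\frac{t\sqrt n\,z_i}{\|A_i\|_F}$$
is supported in $S_i$ and has norm at most $W$. For $h\in\ker D$, set
$$\Lambda=\sum_{i\in K}\epsilon_i\langle\phi_i,h_i\rangle,\qquad B=\frac{\|h_{\bar S}\|_1}{\sqrt s},\qquad V=\sum_{j\notin K}\|h_j\|_2 .$$
We have $Y\le B$, and (1) gives $Y+Z\le B+V$. By Lemma 1, for all signs,
$$|\Lambda|\le WX\le\eta(B+V). \tag{9}$$

For the second bound, let $u_i=(d/W)(D_{S_i}^TD_{S_i})^{-1}\phi_i$, extended by zero outside $S_i$. Geršgorin's theorem gives $\|u_i\|_2\le1$. The identity $\langle u_i,(Mh)_i\rangle=0$ reads
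$$\frac dW\langle\phi_i,h_i\rangle=-\langle D_{S_i}u_i,D_{T_i}h_{T_i}\rangle-\sum_{j\ne i}\langle M_{ji}u_i,h_j\rangle . \tag{10}$$
The first term on the right has modulus at most $\sqrt s\,\nu\|h_{T_i}\|_1$.

Apply Proposition 1(iii) with $E=S_j$ for $j\in K$ and $E=\emptyset$ otherwise. It gives $M_{ji}u_i=v'_{ji}+v''_{ji}$, where $\|v'_{ji}\|_2\le\theta$, and $v''_{ji}$ vanishes on $S$ and has entries of modulus at most $\theta/\sqrt s$. These vectors do not depend on the signs. Define
$$\xi_j=\Big\|\sum_{i\in K\setminus\{j\}}\epsilon_iv'_{ji}\Big\|_2,\qquad \xi=\max_{j\in K}\xi_j,\qquad \zeta_j=\frac{2\max\{\xi,\xi_j\}}{(k-1)\theta}.$$
Multiply (10) by $\epsilon_i$ and sum over $i$. Using $\sum_{j\in K}\|h_j\|_2\le X+B/2$, we get
$$\frac dW|\Lambda|\le\gamma B+\xi(X+B/2)+\sum_{j\notin K}\xi_j\|h_j\|_2 .$$
Since $WX\le B+V$ and $W\le2$,
$$d\,|\Lambda|\le(W\gamma+2\xi)B+\sum_{j\notin K}(\xi+W\xi_j)\|h_j\|_2 . \tag{11}$$

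We claim that, for all signs and all $h\in\ker D$,
$$|\Lambda|\le\eta B+\sum_{j\notin K}\zeta_j\|h_j\|_2 . \tag{12}$$
If $2\xi>(k-1)\theta$, then every $\zeta_j>1$, and (9) gives (12). Otherwise (11) gives (12), because $d>W\beta+(k-1)\theta\ge(1+W)(k-1)\theta$.

Now restore the column index, and let $DH=0$. The subgradient inequality, followed by (12) and Cauchy–Schwarz over the columns, gives
$$\begin{aligned}
P(A+H)-P(A)&\ge\sum_l(\Lambda_l+B_l)+t\sqrt n\sum_{j\notin K}\|H_j\|_F\\
&\ge(1-\eta)\sum_lB_l+\sum_{j\notin K}\Big(t\sqrt n-\Big(\sum_l\zeta_{jl}^2\Big)^{1/2}\Big)\|H_j\|_F .
\end{aligned}$$
If $B_l=0$, then $Y=Z=0$ for that column, and the column vanishes by Lemma 1. So $A$ is the unique solution whenever $\sum_l\zeta_{jl}^2\le nt^2$ for all $j\notin K$.

It remains to bound the probability that this fails. We use the standard Gaussian linearization of a squared norm. Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^g$, and let $\Sigma=\sum_iv'_{ji}(v'_{ji})^T/(2k\theta^2)$, so that $\operatorname{tr}\Sigma\le1/2$. Since $\cosh x\le e^{x^2/2}$,
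$$\mathbb E\,e^{\xi_j^2/(4k\theta^2)}
=\mathbb E\exp\frac{\sum_i\epsilon_i\langle\Gamma,v'_{ji}\rangle}{\sqrt{2k}\,\theta}
\le\mathbb E\,e^{\Gamma^T\Sigma\Gamma/2}
=\det(I-\Sigma)^{-1/2}\le(1-\operatorname{tr}\Sigma)^{-1/2}\le\sqrt2 .$$
Each $\zeta_j$ involves a maximum of $k+1$ such variables, and $(k-1)^2/k\ge k-2$. Hence
$$\mathbb E\,e^{(k-2)\zeta_j^2/16}\le\sqrt2\,(k+1).$$
The columns are independent. Markov's inequality and a union bound over $j\notin K$ finish the proof. ∎

## IV. Examples and Comparisons

We first compare with the signal-independent result [1, Thm. 2]. It requires $(k-1)s\chi<1$, where $\chi$ is the largest absolute inner product between atoms of different groups. Let $D=\Phi\otimes\Psi$, with one group for each column of $\Phi$, where the factors have coherences $\mu_\Phi$ and $\mu_\Psi$. Then $\chi=\mu_\Phi$, and we may take $\nu=\mu_\Psi$ and $\theta=\mu_\Phi(1+(s-1)\mu_\Psi)$. Condition (7) holds if $k\mu_\Phi\le1/7$ and $s\mu_\Psi\le1/7$. This allows on the order of $s$ times as many active groups, and $\Psi$ may be overcomplete.

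Theorem 2 could not have been derived through (3). Take orthonormal atoms, except for one atom of $T$ that has inner product $\theta/\sqrt s$ with each atom of $S$ outside its own group. This dictionary lies in $\mathcal D(0,\theta)$, but $\|D_S^\dagger D_T\|_{1\to1}=(k-1)\sqrt s\,\theta$. The last condition in (3) therefore loses a factor of order $\sqrt s$.

HiLasso can also succeed where both of its special cases fail. Let $k,s\ge2$ and $\nu=0$, and take $\theta$ strictly between the thresholds at $\lambda=0$ and $\lambda=\lambda_s$. Form the orthogonal sum of the two dictionaries constructed in Theorem 2(b). Their constructions need only $0<\alpha,\beta\le\Delta$. By Theorem 1, the first summand defeats the Group Lasso and the second defeats the Lasso. HiLasso at $\lambda_s$ recovers every $(k,s)$-sparse vector.

For HiHTP, [13, Thms. 1 and 3] give recovery when $(2s-1)\nu+(3k-1)\theta'<1/\sqrt3$. Here $\theta'$ is the sparse block coherence at sparsity $2s$, which is an admissible value of $\theta$. This condition implies (5) at $\lambda_s$, because
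$$1-\Delta+w\gamma\le(3s-2)\nu+(3k-1)\theta\le\tfrac32\big[(2s-1)\nu+(3k-1)\theta\big]<\tfrac{\sqrt3}2 .$$

Finally, let every group be an orthonormal basis of $\mathbb R^m$. Then $\sum_i\|A_i\|_F\ge\|DA\|_F$ for every $A$, with equality when only one group is used. So the collaborative Group Lasso has a minimizer in every single group, and it cannot identify the sources for any $n$. If the bases are incoherent enough for Theorem 4, C-HiLasso recovers all coefficients with exponentially small failure probability. For large $k$ and the signal model of Section III-D, this confirms both parts of the conjecture in [1].

## V. Discussion

We replaced the recovery theorem of [1] by an exact condition without linear independence, and found the coherence threshold of HiLasso. For orthonormal groups and large $s$, its constant tends to $3$. The best convex penalty has constant $1+\sqrt2$, and collaboration with random signs reaches $2$.

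Some gaps remain. Theorem 2 leaves one group undecided when $s\nu<\theta$ and $\lambda>\lambda_s$. Theorem 3 is matched only for orthonormal groups, to within one group, and for penalties that do not depend on the dictionary. Theorem 4 is informative only for large $k$, roughly $k\ge80$, and the optimal rate of its $o(1)$ term is open. Sharpness throughout refers to the class $\mathcal D(\nu,\theta)$ with unrestricted dimensions. Further information, such as the projected coherences of [1, Thm. 2], can certify dictionaries that (5) does not.
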